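\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{An Optimal Last-Iterate Convergence Rate for Anchored \\ Gradient Descent Ascent, With or Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Anchored Gradient Descent Ascent is known to reduce the squared gradient norm at the last-iterate rate $\mathcal{O}(1/t)$ on smooth convex-concave problems. We improve both the rate and the class of problems. With deterministic step sizes of period two, which differ between the players and are negative on some iterations, the rate becomes $\mathcal{O}(1/t^2)$, which is optimal. This rate holds for every $K$-smooth objective, possibly nonconvex-nonconcave, that has a stationary point and a $\rho$-cohypomonotone gradient operator. There is no restriction on $\rho$, and the constant is polynomial in $\rho K$. To our knowledge, all earlier guarantees for explicit first-order methods on this class require $\rho<1/K$.
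\end{abstract}

\section{Introduction}
We consider the computation of stationary points of a min-max problem
$$\min_x \max_y L(x,y),$$
where $L:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}$ has a $K$-Lipschitz gradient. When $L$ is convex-concave, these points are the Nash equilibria of the game. All rates below refer to the squared gradient norm.

The simplest method for this task, Gradient Descent Ascent (GDA), fails with nonnegative step sizes already on $L(x,y)=xy$. Anchored GDA \citep{ryu2019} repairs it with a pull toward the starting point, in the manner of \citet{halpern1967}:
\begin{equation}\label{eq:agda}
x_{t+1}=x_t-\alpha^x_t\nabla_xL(x_t,y_t)+\beta^x_t(x_0-x_t),\quad
y_{t+1}=y_t+\alpha^y_t\nabla_yL(x_t,y_t)+\beta^y_t(y_0-y_t).
\end{equation}
The method evaluates one gradient per iteration and stores only the current point and the anchor. For convex-concave $L$ and parameters shared by the two players, \citet{ryu2019} proved the rate $\mathcal{O}(1/t^{2-2p})$ for $p\in(1/2,1)$. \citet{surina2026} improved it to $\mathcal{O}(1/t)$, and \citet{cai2026} extended that bound to monotone inclusions.

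The optimal rate is $\Theta(1/t^2)$ \citep{yoon2021}. It has been reached by combining anchoring with extragradient or optimistic steps \citep{yoon2021,lee2021,cai2023,sohrabi2026}. Some of these methods also tolerate a limited failure of convexity-concavity, measured by the cohypomonotonicity parameter $\rho$ of Section~\ref{sec:prelim}. \citet{lee2021} allow $\rho<1/(2K)$, and \citet{alacaoglu2024} allow $\rho<1/K$ at the price of inner loops and a logarithmic factor. The proximal point method handles every $\rho$ \citep{gorbunov2023}, but it is implicit. Consensus optimization and Hamiltonian gradient descent \citep{mescheder2017,abernethy2021} solve some nonconvex-nonconcave problems using second derivatives.

The work closest to ours in technique is that of \citet{shugart2025}. They introduced ``slingshot'' step sizes, which are time-varying, player-dependent and sometimes negative, and interpreted them as a finite-difference form of consensus optimization. For nonlinear gradients their schedule is randomized. It gives unanchored GDA a best-iterate rate $\mathcal{O}(1/t)$ on convex-concave problems, and the optimal linear rate on strongly-convex-strongly-concave ones.

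These results suggest two questions: \emph{can the update \eqref{eq:agda} itself attain the rate $\mathcal{O}(1/t^2)$, and how much convexity does it need?} We show that a deterministic slingshot schedule attains this rate for every finite $\rho$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $\mathcal{Z}=\mathbb{R}^n\times\mathbb{R}^m$ with the Euclidean norm. We write $a=(a^x,a^y)$ for the two blocks of $a\in\mathcal{Z}$, and $z_t=(x_t,y_t)$. The \emph{gradient operator} of a continuously differentiable $L:\mathcal{Z}\to\mathbb{R}$ is
\[
G(z)=(\nabla_xL(z),-\nabla_yL(z)).
\]

\paragraph{Assumptions.} We use three assumptions.
\begin{enumerate}
\item \textit{Cohypomonotonicity}: for some $\rho\ge0$ and all $a,b\in\mathcal{Z}$,
$$\langle G(a)-G(b),a-b\rangle\ge-\rho\|G(a)-G(b)\|^2.$$
\item \textit{Smoothness}: $G$ is $K$-Lipschitz, with $K>0$.
\item \textit{Existence of a stationary point}: $G(z^\star)=0$ for some $z^\star\in\mathcal{Z}$.
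\end{enumerate}
The case $\rho=0$ is exactly the setting of \citet{surina2026}. Arbitrary $\rho$ gives a much larger class. For example, Assumption~1 holds with $\rho=1/c$ whenever $\|G(a)-G(b)\|\ge c\|a-b\|$ for some $c>0$ and all $a,b$, whatever the signs of the curvature of $L$. For $\rho>0$, a stationary point need not be a Nash equilibrium.

\paragraph{Algorithm.} We study \eqref{eq:agda} with parameters fixed in advance. For comparison, the $\mathcal{O}(1/t)$ bound of \citet{surina2026} uses
\[
\alpha^x_t=\alpha^y_t=\frac{1}{K\sqrt{t+\gamma}},\qquad \beta^x_t=\beta^y_t=\frac{\gamma}{t+\gamma},\qquad\gamma\ge2.
\]

\section{Main Result}

Fix a positive integer $q$ and set
\[
\lambda=\lceil 1+4\rho K\rceil,\qquad h=\frac{1}{q^2\lambda^3},\qquad \eta=\frac{1}{q^5\lambda^7}.
\]
A \emph{round} is an even iteration followed by an odd one. We group the rounds into consecutive \emph{epochs} $j=1,2,\dots$, where epoch $j$ has $N_j=q^6\lambda^82^j$ rounds and anchor strength $\nu_j=2^{-j}/\lambda$. For an iteration $t$ in epoch $j$, our schedule is
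\begin{equation}\label{eq:schedule}
(\alpha^x_t,\alpha^y_t)=\frac1{2K}\begin{cases}(h,\,-h),&t\text{ even},\\(\eta-h,\ \eta+h),&t\text{ odd},\end{cases}
\qquad
(\beta^x_t,\beta^y_t)=2K\nu_j\,(\alpha^x_t,\alpha^y_t).
\end{equation}
The step sizes do not decay, the anchoring parameters have magnitude $\Theta(1/t)$, and no horizon is needed.

\begin{theorem}[Optimal Last-Iterate Convergence]\label{thm:main}
There is an absolute constant $q_0$ such that, for every integer $q\ge q_0$ and every $\rho\ge 0$, the following holds. Under Assumptions 1--3, the iterates \eqref{eq:agda} with the schedule \eqref{eq:schedule} satisfy, for all $t\ge1$,
\[
\|G(z_t)\|^2\le\frac{C}{t^2},\qquad C=\big(544\,q^6\lambda^8K\|z_0-z^\star\|\big)^2.
\]
In particular, for convex-concave $L$ we have $\lambda=1$ and $\|G(z_t)\|^2=\mathcal{O}(K^2\|z_0-z^\star\|^2/t^2)$.
\end{theorem}

\noindent The dependence on $t$ is optimal. Consider methods that keep $x_i-x_0$ and $y_i-y_0$ in the spans of the respective past partial gradients, as \eqref{eq:agda} does under any schedule. For each $t$, \citet{yoon2021} construct a $K$-smooth biaffine $L$ on which every such method has $\|G(z_t)\|^2\ge K^2\|z_0-z^\star\|^2/(t+1)^2$, where $z^\star$ is the saddle point nearest to $z_0$. Appendix~\ref{sec:examples} shows that for $\rho\ge1/K$ the theorem can hold neither with conventional parameter signs nor for general operators.

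The proof has four steps:
\begin{itemize}
\item \textit{Segments and rectangles:} A gap between two points controls the gradient on the segment joining them and at the corners of the rectangle they span.
\item \textit{Descent of a potential:} Each round decreases a smooth substitute for the squared gradient norm, up to the variation of the gradient over that round.
\item \textit{Bounded gradient differences:} Summed over the rounds, this variation is a small fraction of the decrease, up to boundary terms.
\item \textit{Final convergence rate:} Each epoch halves our bound on the gradient norm.
\end{itemize}

\citet{surina2026} show that consecutive iterate differences contract, an argument that needs monotonicity and decaying step sizes. We use instead the fact that $G$ comes from a function. Several ingredients are known. For $\eta=0$, the signs in \eqref{eq:schedule} are those used by \citet{shugart2025} for quadratics. Step~1 uses the saddle envelope of \citet{attouch1983}, whose convexifying effect was studied by \citet{grimmer2023}. Inequalities at points that mix the blocks of different iterates appear in \citet{lee2024} and \citet{shugart2026}. The potential is built from a Moreau envelope, and Step~4 is a standard continuation argument for Tikhonov regularization.

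\paragraph{Setting for Steps 1--3.} Within an epoch, the algorithm is GDA on a fixed regularized function. We therefore fix a function $F$ with $1$-Lipschitz gradient $g=\nabla F$, whose gradient operator $H=(\nabla_xF,-\nabla_yF)$ satisfies, for some $\mu>0$,
\begin{equation}\label{eq:semi}
\langle H(a)-H(b),a-b\rangle\ge\mu\|a-b\|^2-\lambda\|H(a)-H(b)\|^2\qquad\forall a,b\in\mathcal{Z}.
\end{equation}
Note that $H$ and $g$ differ by a fixed linear isometry. The rounds of GDA on $F$ are
\begin{equation}\label{eq:round}
w_k=u_k-hg(u_k),\qquad u_{k+1}=w_k+hg(w_k)-\eta H(w_k),
\end{equation}
and for the analysis we continue them for all $k\ge0$. With the integer $\ell=q^3\lambda^4$, the parameters satisfy
\begin{equation}\label{eq:params}
\ell\eta=h,\qquad \ell h=q\lambda,\qquad \lambda^3h=q^{-2},\qquad \lambda^2\ell h^2=q^{-1},\qquad\eta\le h^2.
\end{equation}
In the proofs, $\lesssim$ and $O(\cdot)$ hide absolute constants, which in particular do not depend on $q$, $\lambda$, $\mu$ or the dimension. We take $q_0\ge1600$ large enough for the finitely many places where $q$ is required to be large.

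\subsection{Step 1: Segments and Rectangles}
Define the \emph{gap} between two points by
\[
\Gamma(a,b)=\langle H(a)-H(b),a-b\rangle+2\lambda\|H(a)-H(b)\|^2.
\]
By \eqref{eq:semi},
\begin{equation}\label{eq:gap}
\Gamma(a,b)\ge\mu\|a-b\|^2+\lambda\|H(a)-H(b)\|^2.
\end{equation}

\begin{lemma}\label{lem:geometry}
Let $a,b\in\mathcal{Z}$ and $\Gamma=\Gamma(a,b)$.
\begin{enumerate}
\item[(i)] If $c=a+\theta(b-a)$ with $\theta\in[0,1]$, then $\|H(c)-H(a)\|\le5\sqrt{\lambda\theta\Gamma}$.
\item[(ii)] If $c=(b^x,a^y)$ or $c=(a^x,b^y)$, then $\|H(c)-H(a)\|\le9\sqrt{\lambda\Gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T(z)=z+2\lambda H(z)$. Expanding the square and using \eqref{eq:semi} gives $\|Tz-Tz'\|\ge\|z-z'\|$. Thus $T$ is continuous and injective, and its range is closed. The range is also open, by invariance of domain, so $T$ is a bijection of $\mathcal{Z}$. Define $\tilde F$ by
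\[
\tilde F(Tz)=F(z)+\lambda\langle g(z),H(z)\rangle.
\]
Then
\begin{align*}
&\tilde F(Tz')-\tilde F(Tz)-\langle g(z),Tz'-Tz\rangle\\
&\qquad=F(z')-F(z)-\langle g(z),z'-z\rangle+\lambda\langle g(z')-g(z),H(z')-H(z)\rangle,
\end{align*}
which is $O(\lambda\|Tz'-Tz\|^2)$. Hence $\nabla\tilde F(Tz)=g(z)$, and the gradient operator of $\tilde F$ is $\tilde H=H\circ T^{-1}$. Moreover,
\begin{equation}\label{eq:coco}
\langle\tilde H(Tz)-\tilde H(Tz'),Tz-Tz'\rangle=\Gamma(z,z')\ge\lambda\|\tilde H(Tz)-\tilde H(Tz')\|^2.
\end{equation}
So $\tilde H$ is monotone and $(1/\lambda)$-Lipschitz, and $\tilde F$ is convex-concave.

To pass from $\tilde H$ back to $H$, suppose that $\tilde c=c+2\lambda v$ for a vector $v$. Since $T^{-1}\tilde c=\tilde c-2\lambda\tilde H(\tilde c)$ and $H$ is $1$-Lipschitz,
\begin{equation}\label{eq:transfer}
\|H(c)-\tilde H(\tilde c)\|\le2\lambda\|\tilde H(\tilde c)-v\|.
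\end{equation}

For (i), take $v=(1-\theta)H(a)+\theta H(b)$, so that $\tilde c=Ta+\theta(Tb-Ta)$. By \eqref{eq:coco} and the monotonicity of $\tilde H$ along this segment,
\[
\lambda\|\tilde H(\tilde c)-H(a)\|^2\le\theta\langle\tilde H(\tilde c)-\tilde H(Ta),Tb-Ta\rangle\le\theta\Gamma.
\]
Also $\|v-H(a)\|\le\sqrt{\theta\Gamma/\lambda}$ by \eqref{eq:gap}. Now \eqref{eq:transfer} gives $\|H(c)-H(a)\|\le(1+4\lambda)\sqrt{\theta\Gamma/\lambda}$, which proves (i) because $\lambda\ge1$.

For (ii), first let $c=(b^x,a^y)$. Write $Ta=(x,y)$ and $Tb=(x',y')$, and take $v=(H(b)^x,H(a)^y)$, so that $\tilde c=(x',y)$. The four Bregman divergences
\begin{align*}
B_1&=\tilde F(x',y)-\tilde F(x,y)-\langle H(a)^x,x'-x\rangle,&
B_2&=\tilde F(x',y')-\tilde F(x',y)-\langle H(b)^y,y-y'\rangle,\\
B_3&=\tilde F(x,y')-\tilde F(x',y')-\langle H(b)^x,x-x'\rangle,&
B_4&=\tilde F(x,y)-\tilde F(x,y')-\langle H(a)^y,y'-y\rangle
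\end{align*}
are nonnegative and sum to $\Gamma$. A Bregman divergence of a convex $(1/\lambda)$-smooth function is at least $\lambda/2$ times the squared difference of the gradients. Applying this to $B_1$ and $B_2$, with $v'=(H(a)^x,H(b)^y)$, gives
\[
\|\tilde H(\tilde c)-v'\|^2\le2\Gamma/\lambda.
\]
By \eqref{eq:gap}, both $v$ and $H(a)$ lie within $\sqrt{\Gamma/\lambda}$ of $v'$. Hence \eqref{eq:transfer} yields
\[
\|H(c)-H(a)\|\le(1+2\lambda)(1+\sqrt2)\sqrt{\Gamma/\lambda}\le8\sqrt{\lambda\Gamma}.
\]
For the other corner, exchange $a$ and $b$ and use $\|H(a)-H(b)\|\le\sqrt{\lambda\Gamma}$.
\end{proof}

\subsection{Step 2: Descent of a Potential}
The function $\|g\|^2$ need not be differentiable, so we replace it by
\[
V(w)=\max_{u}\Big\{F(u)-\frac1{2h}\|u-w\|^2\Big\}-F(w).
\]
Since $h<1$, the expression in braces is strongly concave in $u$. Its maximizer $U(w)$ is the unique solution of $u=w+hg(u)$, and $U$ is $(1-h)^{-1}$-Lipschitz. By Danskin's theorem and the smoothness of $F$, with $u=U(w)$,
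\begin{equation}\label{eq:V}
\nabla V(w)=g(u)-g(w),\qquad \Big|V(w)-\frac h2\|g(u)\|^2\Big|\le\frac{h^2}2\|g(u)\|^2.
\end{equation}
By \eqref{eq:round}, $u_k=U(w_k)$. We extend both sequences to real times $s=k+\tau$, $\tau\in[0,1]$, by
\[
w_s=(1-\tau)w_k+\tau w_{k+1},\qquad u_s=U(w_s),\qquad d_s=g(u_s)-g(w_s).
\]
The average gap and the gradient variation of round $k$ are
\[
M_k=\int_k^{k+1}\Gamma(u_s,w_s)\,ds,\qquad
\sigma_k=\max_{s\in[k,k+1]}\big(\|g(u_s)-g(u_k)\|+\|g(w_s)-g(w_k)\|\big).
\]
The update \eqref{eq:round} gives
\begin{equation}\label{eq:increments}
u_{k+1}-u_k=-\eta H(w_k)-hd_k,\qquad w_{k+1}-w_k=u_{k+1}-u_k-h\big(g(u_{k+1})-g(u_k)\big).
\end{equation}

We record some crude bounds. Since $u_s-w_s=hg(u_s)$, we have $\|d_s\|\le h\|g(u_s)\|$. With $\eta\le h^2$, this gives $\|u_{k+1}-u_k\|\le3h^2\|g(u_k)\|$, and hence $\sigma_k\lesssim h^2\|g(u_k)\|$. Using \eqref{eq:gap} and $\ell h^2\le1$, we obtain for large $q$
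\begin{equation}\label{eq:crude}
\begin{gathered}
\|d_k\|+\sigma_k\lesssim h\|g(u_k)\|,\qquad
\tfrac12\mu h^2\|g(u_k)\|^2\le M_k\lesssim\lambda h^2\|g(u_k)\|^2,\\
\|g(u_{k+i})\|+\|g(w_{k+i})\|\lesssim(1+3h^2)^\ell\|g(u_k)\|\lesssim\|g(u_k)\|\qquad(0\le i\le\ell).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:descent}
For every $k\ge0$,
\[
V(w_{k+1})-V(w_k)\le-\frac{M_k}{\ell}-\frac h4\|d_k\|^2+10h\sigma_k^2.
\]
\end{lemma}

\begin{proof}
Let $s\in[k,k+1]$. Moving the sign of the $y$-block from one factor of the inner product to the other, and using $hg(u_s)=u_s-w_s$, we get
\begin{equation}\label{eq:key}
h\langle d_s,H(u_s)\rangle=\langle H(u_s)-H(w_s),u_s-w_s\rangle=\Gamma(u_s,w_s)-2\lambda\|d_s\|^2.
\end{equation}
We have $\|H(w_k)-H(u_s)\|\le\sigma_k+\|d_s\|$ and $\|d_k-d_s\|\le\sigma_k$. So \eqref{eq:increments} gives
\[
\|w_{k+1}-w_k+\eta H(u_s)+hd_s\|\le\eta\|d_s\|+3h\sigma_k.
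\]
Together with \eqref{eq:key} and $\eta/h=1/\ell$, this implies
\[
\langle d_s,w_{k+1}-w_k\rangle\le-\frac{\Gamma(u_s,w_s)}{\ell}-\Big(h-\frac{2\lambda}{\ell}-\eta\Big)\|d_s\|^2+3h\sigma_k\|d_s\|.
\]
By \eqref{eq:params}, $2\lambda/\ell+\eta\le3h/q\le h/4$. Also $3\sigma_k\|d_s\|\le\frac14\|d_s\|^2+9\sigma_k^2$ and $\|d_s\|^2\ge\frac12\|d_k\|^2-\sigma_k^2$. The right-hand side is therefore at most $-\Gamma(u_s,w_s)/\ell-\frac h4\|d_k\|^2+10h\sigma_k^2$. Since $d_s=\nabla V(w_s)$, integrating over $s$ proves the claim.
\end{proof}

\subsection{Step 3: Bounded Gradient Differences}
The crude bound on $\sigma_k$ would allow the error in Lemma~\ref{lem:descent} to accumulate. To do better, we compare rounds that are $\ell$ apart. The rectangles spanned by $u_s,w_s$ and by $u_{s+\ell},w_{s+\ell}$ almost share a corner, which controls the change of the gradient over $\ell$ rounds. The segment bound then gains a factor $1/\ell$ for a single round.

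\begin{lemma}\label{lem:variation}
For $N\ge1$, let $P^2=\|g(u_0)\|^2+\|g(u_N)\|^2$ and
\[
S=\sum_{k=0}^{N-1}\sigma_k^2,\qquad M=\sum_{k=0}^{N-1}M_k,\qquad D=\sum_{k=0}^{N-1}\|d_k\|^2.
\]
Then, with a constant independent of $N$,
\[
hS\lesssim\frac1q\Big(\frac M\ell+hD+hP^2\Big).
\]
\end{lemma}

\begin{proof}
Throughout, $v$ stands for either of the sequences $u$ and $w$. Define
\begin{align*}
W_k&=\Gamma(u_k,u_{k+\ell})+\Gamma(w_k,w_{k+\ell}),& e_k&=h\sum_{i=0}^{\ell}\|d_{k+i}\|,\\
\Omega_k&=\max_{i\in\{0,\dots,\ell\}}\|g(u_{k+i})-g(u_k)\|,& \delta_k&=h\Omega_k+e_k.
\end{align*}

\emph{The motion is nearly straight.} From \eqref{eq:increments} and $u_s=w_s+hg(u_s)$,
\begin{equation}\label{eq:local}
v_{k+\tau}=v_k-\tau\eta H(u_k)+O\big(h\|d_k\|+h\sigma_k\big),\qquad\tau\in[0,1].
\end{equation}
Summing \eqref{eq:increments} over $i$ rounds and using $i\eta\le h$ gives
\begin{equation}\label{eq:window}
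v_{k+i}=v_k-i\eta H(u_k)+O(\delta_k),\qquad i=0,\dots,\ell.
\end{equation}

\emph{Segments.} By \eqref{eq:window}, each $u_{k+i}$ is within $O(\delta_k)$ of the segment from $u_k$ to $u_{k+\ell}$. Lemma~\ref{lem:geometry}(i) and the Lipschitz continuity of $H$ give $\Omega_k\lesssim\sqrt{\lambda W_k}+\delta_k$. Substituting this into the definition of $\delta_k$ and absorbing the term $O(h\delta_k)$, we get
\begin{equation}\label{eq:delta}
\delta_k\lesssim h\sqrt{\lambda W_k}+e_k.
\end{equation}
By \eqref{eq:local} and \eqref{eq:window}, the point $v_{k+\tau}$ is within $O(\delta_k/\ell+h\|d_k\|+h\sigma_k)$ of $v_k+\frac\tau\ell(v_{k+\ell}-v_k)$. Apply Lemma~\ref{lem:geometry}(i) with $\theta=\tau/\ell$, absorb the term $O(h\sigma_k)$, and use \eqref{eq:delta}. This yields
\begin{equation}\label{eq:sigma}
\sigma_k\lesssim\sqrt{\lambda W_k/\ell}+e_k/\ell+h\|d_k\|.
\end{equation}

\emph{Rectangles.} Write $u_k=(x,y)$ and $g(u_k)=(p,r)$, so that $H(u_k)=(p,-r)$. By \eqref{eq:round} and \eqref{eq:window},
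\[
w_k=(x-hp,\ y-hr),\quad u_{k+\ell}=(x-hp,\ y+hr)+O(\delta_k),\quad w_{k+\ell}=(x-2hp,\ y)+O(\delta_k).
\]
For $s=k+\tau$, consider the corners
\[
c=(w_s^x,\,u_s^y),\qquad c'=(u_{s+\ell}^x,\,w_{s+\ell}^y).
\]
Apply \eqref{eq:local} at $k$ and at $k+\ell$. Each of $h\|d_k\|$, $h\|d_{k+\ell}\|$ and $\eta\|H(u_{k+\ell})-H(u_k)\|$ is at most $\delta_k$. Hence both $c$ and $c'$ are within $O(\delta_k+\sigma_k+\sigma_{k+\ell})$ of the point $(x-hp,y)-\tau\eta H(u_k)$. By Lemma~\ref{lem:geometry}(ii),
\[
\|H(u_{k+\ell})-H(u_k)\|\le\sigma_k+9\sqrt{\lambda\Gamma(u_s,w_s)}+\|c-c'\|+9\sqrt{\lambda\Gamma(u_{s+\ell},w_{s+\ell})}+\sigma_{k+\ell}.
\]
Square this inequality and integrate over $\tau$. Replacing $u$ by $w$ on the left costs at most $\|d_k\|+\|d_{k+\ell}\|$. Thus, for both choices of $v$, the vector $\xi=H(v_{k+\ell})-H(v_k)$ satisfies $\|\xi\|^2\lesssim X_k$, where
\[
X_k=\lambda(M_k+M_{k+\ell})+\delta_k^2+\sigma_k^2+\sigma_{k+\ell}^2+\|d_k\|^2+\|d_{k+\ell}\|^2.
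\]

\emph{The gap over $\ell$ rounds.} By \eqref{eq:window} and $h\|d_k\|\le\delta_k$, we have $v_{k+\ell}-v_k=-hH(v_k)+O(\delta_k)$. Therefore
\begin{align}
\Gamma(v_k,v_{k+\ell})&=-h\langle\xi,H(v_k)\rangle+2\lambda\|\xi\|^2+O(\delta_k\|\xi\|)\notag\\
&=\frac h2\big(\|g(v_k)\|^2-\|g(v_{k+\ell})\|^2\big)+O(\lambda X_k).\label{eq:W}
\end{align}

\emph{Summation.} Let $W=\sum_{k<N}W_k$, and put
\[
D'=D+\ell h^2P^2,\qquad M'=M+\lambda\ell h^2P^2.
\]
Bounding the terms with $N\le k<N+\ell$ by \eqref{eq:crude} gives
\[
\sum_{k<N+\ell}\|d_k\|^2\lesssim D',\qquad \sum_{k<N+\ell}M_k\lesssim M',\qquad\sum_{k<N+\ell}\sigma_k^2\lesssim S+D'.
\]
By Cauchy--Schwarz, $\sum_{k<N}e_k^2\lesssim\ell^2h^2D'$. So \eqref{eq:delta} and \eqref{eq:sigma} imply
\begin{equation}\label{eq:sums}
\sum_{k<N}\delta_k^2\lesssim\lambda h^2W+\ell^2h^2D',\qquad S\lesssim\frac{\lambda W}{\ell}+h^2D'.
\end{equation}
The first term of \eqref{eq:W} telescopes. Its sum over $k<N$ is at most $\frac h2\sum_{k<\ell}\|g(v_k)\|^2\lesssim\ell hP^2$. Summing \eqref{eq:W}, and using \eqref{eq:sums} and $\ell h\ge1$, we obtain
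\[
W\lesssim\ell hP^2+\lambda^2M'+\lambda\ell^2h^2D'+\Big(\lambda^2h^2+\frac{\lambda^2}{\ell}\Big)W.
\]
The last coefficient is at most $2/q$, so for large $q$ that term is absorbed by the left-hand side. Substituting the resulting bound into \eqref{eq:sums} and using \eqref{eq:params},
\[
hS\lesssim\lambda h^2P^2+\lambda^3h\,\frac{M'}{\ell}+\lambda^2\ell h^2\cdot hD'\le\frac1q\Big(hP^2+\frac{M'}\ell+hD'\Big).
\]
Finally, $M'/\ell\le M/\ell+hP^2$ and $hD'\le hD+hP^2$.
\end{proof}

\begin{lemma}\label{lem:epoch}
For all $k\ge0$ and $N\ge1$,
\[
\max\{\|H(u_k)\|,\|H(w_k)\|\}\le2\|H(u_0)\|,\qquad \|H(u_N)\|^2\le\frac{8}{\mu\eta N}\|H(u_0)\|^2.
\]
\end{lemma}

\begin{proof}
Let $E_k=\|H(u_k)\|^2$. Sum Lemma~\ref{lem:descent} over $k<N$ and apply Lemma~\ref{lem:variation}. For large $q$,
\[
V(w_N)+\frac{M}{2\ell}\le V(w_0)+O(h/q)\,(E_0+E_N).
\]
By \eqref{eq:crude}, $M/\ell\ge\frac12\mu\eta h\sum_{k<N}E_k$. Multiplying by $2/h$ and using \eqref{eq:V}, we obtain for large $q$
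\begin{equation}\label{eq:energy}
E_N+\frac{\mu\eta}{2}\sum_{k<N}E_k\le2E_0.
\end{equation}
The first claim follows, since $N$ is arbitrary and $\|H(w_k)\|\le(1+h)\|H(u_k)\|$. Applying \eqref{eq:energy} to the run started at $u_k$ gives $E_k\ge E_N/2$ for all $k<N$. Inserting this into \eqref{eq:energy} proves the second claim.
\end{proof}

\subsection{Step 4: Last-Iterate Convergence}
It remains to apply Lemma~\ref{lem:epoch} to each epoch and to account for the changes of anchor strength.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=\|z_0-z^\star\|$. During epoch $j$, the iteration \eqref{eq:agda}--\eqref{eq:schedule} is exactly \eqref{eq:round} for
\[
F_j(x,y)=\frac{L(x,y)}{2K}+\frac{\nu_j}2\big(\|x-x_0\|^2-\|y-y_0\|^2\big),\qquad H_j(z)=\frac{G(z)}{2K}+\nu_j(z-z_0).
\]
The operator $H_j$ is $1$-Lipschitz because $\nu_j\le1/2$. Write $\Delta z=a-b$ and $\Delta H=H_j(a)-H_j(b)$. Assumption~1, together with $2\rho K\le\lambda/2$ and $\lambda\nu_j\le1/2$, gives
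\begin{equation}\label{eq:reg}
\langle\Delta H,\Delta z\rangle\ge\nu_j\|\Delta z\|^2-\frac\lambda2\|\Delta H-\nu_j\Delta z\|^2\ge\frac{\nu_j}2\|\Delta z\|^2-\lambda\|\Delta H\|^2.
\end{equation}
So \eqref{eq:semi} holds with $\mu=\nu_j/2$, and $\mu\eta N_j=q/2\ge800$. Let $s_j$ be the value of $\|H_j\|$ at the start of epoch $j$. By Lemma~\ref{lem:epoch}, $\|H_j\|$ is at most $2s_j$ throughout the epoch and at most $s_j/10$ at its end.

Multiplying \eqref{eq:reg} by $2\nu_j$ gives $(\nu_j\|\Delta z\|)^2\le2\|\Delta H\|\,\nu_j\|\Delta z\|+\|\Delta H\|^2$, and hence $\nu_j\|\Delta z\|\le3\|\Delta H\|$. Apply this to an arbitrary $z$ and to $z^\star$, where $\|H_j(z^\star)\|=\nu_jR$. We get
\[
\nu_j\|z-z_0\|\le3\|H_j(z)\|+4\nu_jR.
\]
Since $H_{j+1}(z)=H_j(z)-\frac12\nu_j(z-z_0)$ and $\nu_j\le2^{-j}$, it follows that
\begin{equation}\label{eq:switch}
\|H_{j+1}(z)\|\le\tfrac52\|H_j(z)\|+2R\,2^{-j},\qquad \|G(z)\|\le8K\big(\|H_j(z)\|+R\,2^{-j}\big).
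\end{equation}
The first inequality gives $s_{j+1}\le s_j/4+2R\,2^{-j}$. As $s_1=\|G(z_0)\|/(2K)\le R/2$, induction shows that $s_j\le8R\,2^{-j}$ for all $j$.

Now let $z_t$ be produced during epoch $j$. Then $t\le2(N_1+\dots+N_j)\le4q^6\lambda^82^j$, and the second inequality in \eqref{eq:switch} yields
\[
\|G(z_t)\|\le8K\big(2s_j+R\,2^{-j}\big)\le136\,KR\,2^{-j}\le\frac{544\,q^6\lambda^8KR}{t}.\qedhere
\]
\end{proof}

\section{Note on Scope and Verification}
The theorem concerns unconstrained problems with exact gradients, and the schedule uses upper bounds on $K$ and $\rho$. We claim no improvement for schedules shared by the two players. The constant $q_0$ is large and we have not computed it, nor have we optimized the power of $\lambda$. The proof has not been checked in a proof assistant.

\begin{thebibliography}{99}

\bibitem[Abernethy et al.(2021)]{abernethy2021}
Abernethy, J., Lai, K. A., and Wibisono, A. (2021). Last-iterate convergence rates for min-max optimization: Convergence of Hamiltonian gradient descent and consensus optimization. In \emph{Algorithmic Learning Theory}.

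\bibitem[Alacaoglu et al.(2024)]{alacaoglu2024}
Alacaoglu, A., Kim, D., and Wright, S. J. (2024). Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. In \emph{International Conference on Machine Learning}.

\bibitem[Attouch and Wets(1983)]{attouch1983}
Attouch, H. and Wets, R. J.-B. (1983). A convergence theory for saddle functions. \emph{Transactions of the American Mathematical Society}, 280:1--41.

\bibitem[Cai and Zheng(2023)]{cai2023}
Cai, Y. and Zheng, W. (2023). Accelerated single-call methods for constrained min-max optimization. In \emph{International Conference on Learning Representations}.

\bibitem[Cai and Zheng(2026)]{cai2026}
Cai, Y. and Zheng, W. (2026). Last-iterate convergence of anchored gradient descent. arXiv:2604.12235.

\bibitem[Gorbunov et al.(2023)]{gorbunov2023}
Gorbunov, E., Taylor, A., Horv\'ath, S., and Gidel, G. (2023). Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. In \emph{International Conference on Machine Learning}.

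\bibitem[Grimmer et al.(2023)]{grimmer2023}
Grimmer, B., Lu, H., Worah, P., and Mirrokni, V. (2023). The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. \emph{Mathematical Programming}, 201:373--407.

\bibitem[Halpern(1967)]{halpern1967}
Halpern, B. (1967). Fixed points of nonexpanding maps. \emph{Bulletin of the American Mathematical Society}, 73:957--961.

\bibitem[Lee et al.(2024)]{lee2024}
Lee, J., Cho, H., and Yun, C. (2024). Fundamental benefit of alternating updates in minimax optimization. arXiv:2402.10475.

\bibitem[Lee and Kim(2021)]{lee2021}
Lee, S. and Kim, D. (2021). Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Mescheder et al.(2017)]{mescheder2017}
Mescheder, L., Nowozin, S., and Geiger, A. (2017). The numerics of GANs. In \emph{Advances in Neural Information Processing Systems}.

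\bibitem[Ryu et al.(2019)]{ryu2019}
Ryu, E. K., Yuan, K., and Yin, W. (2019). ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899.

\bibitem[Shugart and Altschuler(2025)]{shugart2025}
Shugart, H. and Altschuler, J. M. (2025). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

\bibitem[Shugart et al.(2026)]{shugart2026}
Shugart, H., Wang, S., and Altschuler, J. M. (2026). Negative momentum for convex-concave optimization. arXiv:2604.17145.

\bibitem[Sohrabi et al.(2026)]{sohrabi2026}
Sohrabi, M., You, J., Lacoste-Julien, S., Gorbunov, E., and Gidel, G. (2026). Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528.

\bibitem[Surina et al.(2026)]{surina2026}
Surina, A., Suggala, A., Tsoukalas, G., Kovsharov, A., Shirobokov, S., Ruiz, F. J. R., Kohli, P., and Chaudhuri, S. (2026). An improved last-iterate convergence rate for anchored gradient descent ascent. arXiv:2604.03782.

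\bibitem[Yoon and Ryu(2021)]{yoon2021}
Yoon, T. and Ryu, E. K. (2021). Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal{O}(1/k^2)$ rate on squared gradient norm. In \emph{International Conference on Machine Learning}.

\end{thebibliography}

\appendix
\section{Two Obstructions at $\rho=1/K$}\label{sec:examples}
Both examples have $K=\rho=1$, so they also satisfy Assumption~1 for every larger $\rho$.

\paragraph{Conventional signs do not suffice.} Let $L(x,y)=(y^2-x^2)/2$ on $\mathbb{R}\times\mathbb{R}$. Then $G(z)=-z$, and Assumptions 1--3 hold. Starting from $x_0=1$, the update \eqref{eq:agda} gives
\[
x_{t+1}-1=(1-\beta_t^x)(x_t-1)+\alpha_t^xx_t.
\]
If $\alpha_t^x\ge0$ and $\beta_t^x\in[0,1]$ for all $t$, then $x_t\ge1$ by induction. Hence $\|G(z_t)\|\ge1$ for all $t$.

\paragraph{The min-max structure is needed.} We use the classical example on which GMRES stagnates. Let $b_1,\dots,b_{t+1}$ be the standard basis of $\mathbb{R}^{t+1}$, and let $Q$ be the cyclic shift with $Qb_i=b_{i+1}$ for $i\le t$ and $Qb_{t+1}=b_1$. The operator $A(z)=Qz-b_1$ is $1$-Lipschitz and vanishes at $b_{t+1}$. It is $1$-cohypomonotone because $\langle Qv,v\rangle\ge-\|v\|^2=-\|Qv\|^2$.

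Consider any method with $z_0=0$ and $z_{i+1}\in\operatorname{span}\{A(z_0),\dots,A(z_i)\}$. By induction, $z_t\in\operatorname{span}\{b_1,\dots,b_t\}$. The first coordinate of $A(z_t)$ is then $-1$, so $\|A(z_t)\|\ge1$. No such method therefore has a dimension-free rate for general Lipschitz operators with $\rho\ge1/K$. Theorem~\ref{thm:main} passes this threshold because $G$ is a gradient operator, which is used in Lemma~\ref{lem:geometry}(ii) and in the construction of $V$.

\end{document}
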